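# The optimal convergence rate for quantile regression in vertically partitioned Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are stored on different machines, parallel algorithms often need hundreds of communication rounds to compute the quantile regression (QR) estimator. We show that slow convergence is unavoidable, even for typical data.

Let the covariates be Gaussian, with dimension $p$ and sample size $n$ satisfying $p/n\to\gamma\in(0,1)$. Let the errors be i.i.d., with a bounded density and a finite moment of some positive order. Suppose that the machines form two groups of comparable size whose cross-covariance has bounded rank. For every fixed $t\ge\log(e/\gamma)$, any method that uses $t$ rounds and $o(np/\log n)$ bits stays at distance at least of order $\gamma/t$ from the QR estimator, with limiting probability at least $0.9$. Local computation and the form of the messages are unrestricted.

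For normal errors, known covariance and bounded signal, a message passing iteration on clipped residuals attains this order as $t$ grows. Accuracy $\delta$ then takes $\Theta(1/\delta)$ rounds, against $O(\log(1/\delta))$ for least squares. Both bounds extend to composite quantile regression with $S$ levels whose spacings exceed $\gamma$. For levels bounded away from 0 and 1, the rate becomes $\gamma/(St)$.

**Keywords** Approximate message passing · Communication complexity · Composite quantile regression · Quantile regression · Vertically distributed data

## 1 Introduction

In vertically partitioned data, each machine holds some of the features of every subject. No machine can evaluate a residual alone, so a regression model must be fitted by repeated exchanges with a central machine. On slow networks the number of exchanges determines the running time.

QR (Koenker and Bassett 1978) and composite quantile regression (CQR; Zou and Yuan 2008) are difficult in this setting because their loss is piecewise linear. Fan et al. (2023) observed that the alternating direction method of multipliers (ADMM) converges slowly. They proposed PIQR, in which each machine solves a local QR problem in every iteration and transmits residuals. The idea is to spend local computation in order to save rounds. Even so, the two methods take between about 65 and 2,400 iterations in their QR experiments with well-conditioned Gaussian data. They leave better weights and better local solvers to future work.

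This raises the question of how fast *any* method can converge on such data. We determine the order of the best possible rate when the dimension is proportional to the sample size.

### 1.1 Related works

Yu and Lin (2017) proposed ADMM for vertically partitioned QR, and Fan et al. (2023) compared it with PIQR numerically. Xiao et al. (2025) smoothed the loss and proved geometric convergence down to the order of the statistical error. For the feature-distributed lasso with vanishing sparsity ratio, Chen and Zhang (2026) proved geometric convergence to the estimator itself, together with optimal bit bounds. These results do not give the rate at which the unsmoothed QR estimator can be approached.

Classical iteration lower bounds use worst-case functions and restrict the operations of the algorithm (Nemirovsky and Yudin 1983; Arjevani and Shamir 2015). Li et al. (2023) bounded the total number of bits for $\ell_1$ regression on worst-case, additively shared data. For random data, sharp optimization rates are known for quadratic objectives and gradient methods (Braverman et al. 2020; Pedregosa and Scieur 2020). Celentano et al. (2020) showed that approximate message passing (AMP) is optimal among first-order methods for estimating a true parameter drawn from a prior. Our target is different: it is a function of the data, and our lower bound holds even if the true parameter is known.

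Donoho and Montanari (2016) developed AMP for M-estimation with smooth losses, and Bradic (2016) studied penalized versions with nonsmooth losses. Our algorithm specializes the former recursion, and what we add is its rate for the check loss. The lower bound adapts three existing ideas:

- conditioning on a solution through the Kac–Rice formula, as in Celentano et al. (2023);
- the precision updates of vector AMP (Rangan et al. 2019);
- sampling by random subspaces (Klartag and Regev 2011).

Repeated posterior draws are also used by OpenAI (2026) to bound the information in short messages about Gaussian measurements.

### 1.2 Contribution

- We prove a lower bound of order $\gamma/t$ for every $t$-round method that sends $o(np/\log n)$ bits. It holds for fixed $t\ge\log(e/\gamma)$ as $n\to\infty$, under the Gaussian model and the partition condition of Sect. 5.
  - It covers the Gaussian design of Fan et al. (2023) with each of their error distributions.
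  - It covers ADMM, and PIQR with any weights and any local solver, when their messages fit this budget.
  - To our knowledge, no tight average-case rate for computing this estimator was previously published, even for centralized first-order methods.
- For normal errors, known covariance and bounded signal, we show that this order is attained with $O(n\log n)$ bits per machine and round.
- We extend both results to CQR with sufficiently separated levels.

### 1.3 Organization

Section 2 defines the class of methods. Section 3 gives the algorithm, and Sect. 4 extends it to CQR. Section 5 states the convergence theory, and Sect. 6 concludes. All proofs are in the Supplementary Information that follows.

## 2 The general parallel method for distributed QR

The design $X\in\mathbb R^{n\times p}$ has rows $x_i^{\mathrm T}$ and is split by columns into $X_1,\dots,X_M$. Machine $m$ holds $X_m$, and all machines know the response $y$. With $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$, the QR estimator is

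$$(\hat b,\hat\beta)=\arg\min_{b,\beta}\sum_{i=1}^n\rho_\tau(y_i-b-x_i^{\mathrm T}\beta).\tag{1}$$

In one *round*, the central machine sends a message to each local machine and receives a bit string in reply. Each message may be any measurable function of its sender's data, the messages it has received, and shared randomness. After $t$ rounds the machines output the blocks of a vector $\tilde\beta$. All rules may depend on the distribution of the data.

We call a sequence of such methods *admissible* if the replies contain $o(np/\log n)$ bits in total. Up to logarithmic factors, this only excludes sending the raw data. For fixed $M$ and $t$, ADMM and PIQR with $O(\log n)$-bit numbers use $O(n\log n)$ bits. Methods that exchange $n^{0.99}$ matrix-vector products in every round are also admissible.

## 3 The clipped residual iteration for distributed QR

Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$. Choose an interval $I=[l,l+w]$ such that

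$$\mathrm P(G\in I)=\gamma,\qquad \frac1w\int_I\Phi(u)\,du=\tau.$$

Define

$$a(u)=\tau-1+\min\{\max\{(u-l)/w,0\},1\},\qquad \psi=wa.\tag{2}$$

Then $\mathrm E\psi(G)=0$ and $\psi'=\mathbb I_I$ almost everywhere. Write $\Sigma$ for the covariance of the covariates.

**Algorithm 1** The clipped residual iteration.

**Input:** $X_1,\dots,X_M$, $y$, $\Sigma$ and $\psi$. Set $\beta^{(0)}=0$ and $e^{(-1)}=0$. For $t=0,1,\dots$:

1. Machine $m$ receives $\beta_m^{(t)}$ and returns $X_m\beta_m^{(t)}$.
2. The central machine forms $u^{(t)}=y-\sum_mX_m\beta_m^{(t)}+e^{(t-1)}$. Let $\bar u$ and $\omega$ be the mean and standard deviation of its entries.
3. It broadcasts $e^{(t)}=\omega\,\psi\{(u^{(t)}-\bar u)/\omega\}$, computed entrywise. Machine $m$ returns $X_m^{\mathrm T}e^{(t)}$.
4. It sets $\beta^{(t+1)}=\beta^{(t)}+p^{-1}\Sigma^{-1}X^{\mathrm T}e^{(t)}$.

Each iteration takes two rounds. Transmitted numbers are rounded to $O(\log n)$ bits.

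## 4 The extension to distributed CQR

For levels $0<\tau_1<\dots<\tau_S<1$, the CQR estimator is

$$(\hat b_1,\dots,\hat b_S,\hat\beta)=\arg\min_{b,\beta}F(b,\beta),\qquad F(b,\beta)=\frac1n\sum_{s=1}^S\sum_{i=1}^n\rho_{\tau_s}(y_i-b_s-x_i^{\mathrm T}\beta).\tag{3}$$

Problem (1) is the case $S=1$.

For each $w>0$ there is a unique interval $I_s$ of length $w$ on which $\Phi$ has average $\tau_s$. The sum $\sum_s\mathrm P(G\in I_s)$ moves continuously from $0$ to $S$ as $w$ grows. Choose $w$ so that it equals $\gamma$. Each $I_s$ contains $\Phi^{-1}(\tau_s)$, so the intervals are disjoint if the spacings of the levels exceed $\gamma$.

Define $a_s$ from $(\tau_s,I_s)$ as in (2), and run Algorithm 1 with $\psi=w\sum_sa_s$. Put

$$I=\bigcup_sI_s,\qquad \kappa=\frac{\mathrm E\psi(G)^2}{\gamma},\qquad L=\sum_{u\in\partial I}\phi(u).$$

Since $\mathrm E\psi'=\mathrm E\psi'^2=\gamma$, the Hermite expansion of $\psi$ gives $\mathrm E\psi^2\le(\gamma+\gamma^2)/2$. Thus $\kappa\le(1+\gamma)/2<1$.

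## 5 The convergence theory

We write $\|v\|_\Sigma^2=v^{\mathrm T}\Sigma v$. The levels and the error distribution are fixed as $n\to\infty$.

**Assumption 1** The data satisfy $y_i=b^*+x_i^{\mathrm T}\beta^*+\epsilon_i$, and $p/n\to\gamma\in(0,1)$.

- The $x_i$ are i.i.d. $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from zero and infinity.
- The $\epsilon_i$ are i.i.d. and independent of $X$. They have a density bounded by $\bar f$ and a finite absolute moment of some positive order.
- If $S\ge2$, then no $n\tau_s$ is an integer, and $\gamma<\tau_{s+1}-\tau_s$ for $0\le s\le S$, where $\tau_0=0$ and $\tau_{S+1}=1$.

**Assumption 2** The machines can be divided into two groups, each holding at least $p/3$ features, such that the cross-covariance between the groups has bounded rank.

For $\Sigma_{jk}=0.5^{|j-k|}$ and $M\ge2$ equal consecutive blocks, this rank is one.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1 and 2, for every fixed integer $t\ge\log(e/\gamma)$, the output of every admissible $t$-round method satisfies*

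$$\liminf_{n\to\infty}\mathrm P\left(\|\tilde\beta-\hat\beta\|_\Sigma\ge\frac{c\,\gamma}{S\bar f\,t}\right)\ge0.9.$$

***Proof*** See Sections S.1–S.3. □

The reason is a dimension count. The estimator interpolates about $p$ observations, so the two groups must solve a square linear system. Such a system alone allows no geometric gain in precision. The other observations help only through the signs of their residuals. At accuracy $\eta$, only $O(S\bar fn\eta)$ of those signs are in doubt. The relative gain per round is therefore $O(S\bar f\eta/\gamma)$.

**Theorem 2** *Suppose that Assumption 1 holds with $\epsilon_i\sim N(0,\sigma_\epsilon^2)$, and that $\|\beta^*\|_\Sigma$ has a finite positive limit. For any partition, there are numbers $\delta_t$ such that Algorithm 1 satisfies $\mathrm P(\|\beta^{(t)}-\hat\beta\|_\Sigma\le\delta_t)\to1$ for each fixed $t\ge1$, and*

$$\limsup_{t\to\infty}\,t\,\delta_t\le3\sqrt{\frac{2\pi}{1-\kappa}}\;\frac{\gamma\,\sigma_\epsilon}{L}.$$

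***Proof*** See Section S.4. □

When both theorems apply, the optimal number of rounds for accuracy $\delta$ is $\Theta(1/\delta)$, with $n\to\infty$ before $\delta\to0$.

The dependence on the other parameters also matches. Suppose that the levels lie in $[\tau_-,1-\tau_-]$ and $\gamma\le\tau_-/2$. Then $L\ge2S\phi\{\Phi^{-1}(\tau_-/2)\}$, and $\bar f=(2\pi)^{-1/2}/\sigma_\epsilon$. For large $t$ the optimal error is therefore

$$\Theta\left(\frac{\sigma_\epsilon\,p}{S\,n\,t}\right),$$

with constants depending only on $\tau_-$.

Least squares behaves differently on the same data. The whitened Gram matrix has bounded condition number with probability tending to one, so distributed gradient descent converges geometrically.

## 6 Conclusion and discussion

For proportional Gaussian designs satisfying Assumption 2, no admissible method approaches the QR estimator faster than $1/t$. In the setting of Theorem 2, matrix-vector products already attain this rate. Exact local regressions and much longer messages can then save at most a constant factor in rounds. The factor $1/S$ agrees in direction with the smaller PIQR iteration counts that Fan et al. (2023) report for CQR.

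The theorems concern the distance to the estimator. They do not prevent a method from quickly reaching the order of the statistical error. They also take $t$ fixed as $n\to\infty$, so they do not exclude eventual geometric convergence on a fixed data set.

Several questions remain open: the optimal constant, a number of rounds growing polynomially with $n$, non-Gaussian designs, and the upper bound for non-normal errors.

## Supplementary Information

We use standard singular value bounds for Gaussian matrices and the following facts.

**(KR)** Let $T$ be a Gaussian affine map between spaces of equal dimension, whose linear part $T'$ is almost surely invertible. Let $\hat x$ be its zero. For measurable $H\ge0$ that vanishes at points $x$ where $T(x)$ is degenerate,

$$\mathrm EH(T,\hat x)=\int f_{T(x)}(0)\,\mathrm E\{|\det T'|\,H(T,x)\mid T(x)=0\}\,dx,$$

where $f_{T(x)}$ is the density of $T(x)$. This is the Kac–Rice formula (Azaïs and Wschebor 2009, Chapter 6).

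**(LC1)** Suppose that a density on an affine subspace is $e^{-\lambda\|x\|^2/2}$ times a log-concave function. Then its covariance is at most $\lambda^{-1}$ times the identity. Every 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-\lambda u^2/2}$ (Ledoux 2001).

**(LC2)** Marginals of log-concave functions are log-concave. The $L^1$ and $L^4$ norms of a real log-concave variable are comparable up to an absolute constant (Lovász and Vempala 2007).

### S.1 Conditioning on the optimal basis

In Sections S.1–S.3, the index $m\in\{1,2\}$ refers to the two groups.

Whiten and rotate the columns within each group. By Assumption 2, this can be done so that all but a bounded number of *exceptional* columns have three properties: they have i.i.d. standard normal entries, they are independent of the exceptional columns, and their true coefficients are zero. The exceptional columns will be made public. By equivariance of (3), we may then take $y=\epsilon$.

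Write $X$ for the remaining columns, $p=p_1+p_2$ for their number, and $\beta=(\beta_1,\beta_2)$ for their coefficients in the solution of (3). It suffices to bound the Euclidean error in $\beta_1$ from below. Let $k=O(1)$ be the number of other parameters, and set

$$d=p-2,\qquad\theta_m=p_m/p,\qquad\sigma_m=\|\beta_m\|.$$

Let $\phi_\sigma$ denote the $N(0,\sigma^2I_d)$ density.

Residuals are computed without intercepts. At a solution, at most $n\tau_s$ residuals are below $b_s$, and at least $n\tau_s$ are at or below it. At most $p+k$ observations lie on a hyperplane, so the spacing condition forces $b_1<\dots<b_S$. The intercepts cut the line into $S+1$ open *cells*.

Almost surely, a vertex solution has exactly $p+k$ observations whose residual equals an intercept. They form the *basis* $B$. The *configuration* records $B$, the level of each of its members, and the cell of every other observation. Each observation outside $B$ has at most two *slacks* $r_j>0$, the distances from its residual to the ends of its cell.

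**Lemma 1** *There are side information $\mathcal S$, matrices $A_m\in\mathbb R^{d\times p_m}$ and a second probability law $\mathrm Q$ with the following properties.*

*(i) The response is a function of $\mathcal S$, the data of group $m$ are a function of $(\mathcal S,A_m)$, and $A_1\beta_1=A_2\beta_2=:z$.*

*(ii) The pair $(\mathcal S,\beta)$ has the same law under $\mathrm P$ and $\mathrm Q$, and $\mathrm P(\mathcal A)\le p\,\mathrm Q(\mathcal A)^{1/2}$ for every event $\mathcal A$.*

*(iii) Under $\mathrm Q$, given $\mathcal S$, the law of $(\beta_1,\beta_2,z)$ is proportional to*

$$\mu_1(d\beta_1)\,\mu_2(d\beta_2)\,\phi_{\sigma_1}(z)\,\phi_{\sigma_2}(z)\,dz.\tag{4}$$

*Given also $(\beta,z)$, the $A_m$ are independent standard Gaussian matrices conditioned on $A_m\beta_m=z$. Here*

$$\mu_m(dx)=e^{-\zeta_0\|x\|^2}\prod_j\{r_{jm}(x)\}_+^2\,e^{-\zeta_jr_{jm}(x)}\,dx\tag{5}$$

*on an affine space $H_m$ of dimension $p_m-O(1)$. The spaces $H_m$, the numbers $\zeta_j>0$ and the affine functions $r_{jm}$ are determined by $\mathcal S$. Up to sign, the gradient of $r_{jm}$ is block $m$ of the corresponding row of $X$.*

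***Proof*** Fix a configuration. Let $E_B$ be the $(p+k)\times k$ matrix of level indicators and exceptional covariates on $B$. Let the columns of $\Gamma$ be an orthonormal basis of the orthogonal complement of its range. Write

$$X_B=E_BU+\Gamma W.$$

Condition on $\epsilon$, the exceptional columns, the rows outside $B$, and $U$. Then $W$ is a standard Gaussian $p\times p$ matrix.

*Optimality conditions.* The interpolation equations say that $W\beta=\Gamma^{\mathrm T}\epsilon_B$ and that the other $k$ parameters are affine functions of $U\beta$. The ordering and cell constraints say that $\beta$ lies in a known polyhedron $\mathcal P$.

Let $a_i$ be the sum over levels of the subgradients at observation $i$. Outside $B$ it is fixed by the cell. Stationarity in the $k$ other parameters fixes $E_B^{\mathrm T}a_B$. Stationarity in $\beta$ then reads

$$W^{\mathrm T}a^\circ=g,\qquad a^\circ=\Gamma^{\mathrm T}a_B,$$

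with $g$ known. Dual feasibility is a condition on $a^\circ$ alone.

Some observation outside $B$ has $a_i\ne0$. This is clear for $S=1$, and for $S\ge2$ the lowest cell is nonempty because $\tau_1>\gamma$. Thus $g\ne0$ almost surely, and $a^\circ=W^{-\mathrm T}g$ has a density.

The subgradient at a zero residual is a nonconstant affine function of $a^\circ$, unless that observation is the only basic one at its level. In that case it is not an endpoint of $[\tau_s-1,\tau_s]$, since $n\tau_s\notin\mathbb Z$. Hence the solution and its configuration are almost surely unique.

*First conditioning.* Reveal the optimal configuration, the quantities conditioned on above, and $a^\circ$. Rotate the rows of $W$ so that $a^\circ$ lies on the first axis and $\Gamma^{\mathrm T}\epsilon_B$ lies in the span of the first two axes. Reveal the first two rows, and call the remaining $d\times p$ matrix $R$.

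By (KR) for the map $a^\circ\mapsto W^{\mathrm T}a^\circ-g$, the conditional law of $R$ is the Gaussian law weighted by $|\det W|\,\mathbb I(\beta\in\mathcal P)$.

*Second conditioning.* The first two interpolation equations define a $d$-dimensional affine space $H\not\ni0$, with direction space $H_0$. The vector $\beta$ is the zero of $R$ on $H$. Also, $|\det W|$ is a constant times $|\det(R|_{H_0})|$.

Given $R\beta=0$, the matrix $R$ is Gaussian on $\beta^\perp$. Projection from $H_0$ to $\beta^\perp$ multiplies volumes by $\operatorname{dist}(0,H)/\|\beta\|$. So $|\det(R|_{H_0})|$ is this factor times $|D_0|$, where $D_0$ is the determinant of a standard Gaussian $d\times d$ matrix.

By (KR), the density of $\beta$ on $H$ is proportional to

$$\|\beta\|^{-d-2}\,\mathbb I(\beta\in\mathcal P).$$

Given $\beta$, the law of $R$ is Gaussian on $\beta^\perp$, weighted by $D_0^2/\mathrm ED_0^2$. Define $\mathrm Q$ by removing this last weight. Since $\mathrm ED_0^4/(\mathrm ED_0^2)^2=(d+1)(d+2)/2$, the Cauchy–Schwarz inequality gives (ii). Writing $R=[A_1,-A_2]$ gives (i).

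*Separating the groups.* We reveal three more items. They depend only on $\beta$, the revealed information and fresh randomness, so (ii) is preserved.

1. Reveal the products of each $\beta_m$ with block $m$ of $U$ and of the first two rows. This restricts $\beta$ to a product $H_1\times H_2$ and determines the other $k$ parameters. The remaining constraints are $r_j(\beta)>0$.

2. Write $r_j(\beta)=r_{j1}(\beta_1)+r_{j2}(\beta_2)$. Choose the free additive constant in this splitting so that $r_{j1}/r_j$, at the true $\beta$, has the Beta$(3,3)$ law. Reveal that constant and a Gamma variable $\zeta_j$ with shape 5 and rate $r_j$. Their joint density given $\beta$ is
$$\frac{30\,(r_{j1})_+^2(r_{j2})_+^2}{r_j^5}\cdot\frac{r_j^5\,\zeta_j^4\,e^{-\zeta_j(r_{j1}+r_{j2})}}{24}.$$
The powers of $r_j$ cancel, and positivity of both parts implies $r_j>0$.

3. Reveal an exponential variable $\zeta_0$ with rate $\|\beta\|^2$.

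The law of $\beta$ is now proportional to $\|\beta\|^{-d}\mu_1(d\beta_1)\mu_2(d\beta_2)$. Since $\int\phi_{\sigma_1}\phi_{\sigma_2}=(2\pi\|\beta\|^2)^{-d/2}$, this proves (iii). □

**Lemma 2** *Fix $\eta>0$, and put $\Lambda_m(x)=\sum_j\{1+r_{jm}(x)/\eta\}^{-2}$. There is an event $\mathcal E$, determined by $(\mathcal S,\beta)$ and of probability at least $0.9-o(1)$, on which:*

*(i) $\Lambda_1(\beta_1)+\Lambda_2(\beta_2)\le100S\bar fn\eta$;*

*(ii) $\sigma_m^{-2}\le C_0\log(e/\gamma)\,(S\bar f/\gamma)^2$, where $C_0$ is absolute;*

*(iii) $\sigma_m\ge\|\beta\|/2$, $\|\beta\|\le n^{O(1)}$ and $\zeta_0\le\sqrt n$;*

*(iv) the rows outside $B$ have squared norms at most $2p$ and form a matrix of norm at most $3\sqrt n$.*

***Proof*** We work under $\mathrm P$. Suppose that observation $i$ lies in a given cell. The solution is then the unique minimizer of the objective in which the loss of $i$ is replaced by its linear piece on that cell. This minimizer does not depend on $\epsilon_i$. Each associated slack therefore has a sub-probability density bounded by $\bar f$.

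There are $2S$ pairs of a cell and one of its finite ends. The reciprocal of a Beta$(3,3)$ variable has mean $5/2$. Hence $\mathrm E\Lambda_m(\beta_m)\le5S\bar fn\eta$, and (i) holds with probability at least $0.9$.

The other claims hold with probability tending to one. Put $\delta=\gamma/(8S\bar f)$. Apply the uniform law of large numbers to slabs in the bounded-dimensional space of errors and exceptional covariates. Whatever the other $k$ parameters are, at most $p/4+o(n)$ errors lie within $\delta$ of one of the $S$ fits that those parameters define. Therefore $\|X_B\beta\|^2\ge p\delta^2/2$.

A union bound over row sets of size $p+k$ gives $\|X_B\|^2\le Cp\log(e/\gamma)$, with $C$ absolute. This bounds $\|\beta\|$ from below. The direction of $\beta$ is uniform, so $\sigma_m^2/\|\beta\|^2=\theta_m+o_{\mathrm P}(1)$. We obtain (ii) and the first and last parts of (iii).

The moment condition gives $\|\epsilon\|_1\le n^{O(1)}$. Compare the optimal loss with the loss at zero, and use the smallest singular value of $X$ after projecting out the constant and exceptional columns. This gives $\|\beta\|\le n^{O(1)}$. Claim (iv) is standard. □

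### S.2 A sampling lemma

The next lemma will be used to show that a short message about $A_m$ cannot confine $z$ to a set of unusually small volume.

Fix $\delta\in(0,1)$, $c_1>0$ and $C\ge1$. Let $A$ be a standard Gaussian matrix with $d$ rows and at most $d$ columns. Let $\mu$ be a finite nonzero measure on the ball of radius $d^C$. Fix $\|h\|\le d^C$, $\lambda\in[0,C]$ and $v\in[1/C,C]$. Define the probability measure

$$\nu_A(dx)\propto\exp\{h^{\mathrm T}Ax-\lambda\|Ax\|^2/2\}\,\mu(dx).$$

Call $A$ *spread* if $\|A\|\le d$ and, for every subspace $E$ of dimension at most $d/\log d$,

$$\nu_A\{x:\operatorname{dist}(Ax,E)<e^{-\delta}\sqrt{vd}\}\le e^{-c_1d}.$$

**Lemma 3** *There are $c_2,c_3>0$, depending only on $\delta,c_1,C$, such that for large $d$ and every Borel set $\mathcal B\subset\mathbb R^d$ of volume at most $e^{-4\delta d}(2\pi ev)^{d/2}$,*

$$\mathrm P\big(A\text{ is spread and }\nu_A\{Ax\in\mathcal B\}\ge e^{-c_2d}\big)\le e^{-c_3d^2/\log d}.$$

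***Proof*** Set

$$c_2=\frac{\min(c_1,\delta)}2,\qquad C'=2C+3,\qquad \vartheta=d^{-C'},\qquad J=\left\lfloor\frac{\delta d}{(C'+2)\log d}\right\rfloor.$$

Represent $A=O\bar A+\vartheta Z$ with three independent matrices. Here $O$ is a Haar orthogonal matrix fixing $h$, the entries of $\bar A$ are i.i.d. $N(0,1-\vartheta^2)$, and $Z$ is standard Gaussian. Note that $\nu_{O\bar A}=\nu_{\bar A}$.

Given $\bar A$, draw $x_1,\dots,x_J$ independently from $\nu_{\bar A}$, independently of $(O,Z)$. Let $\mathcal G$ be the event that $\|\bar A\|\le2d$ and, for every $j\le J$,

$$Ax_j\in\mathcal B,\qquad\operatorname{dist}\{\bar Ax_j,\operatorname{span}(h,\bar Ax_1,\dots,\bar Ax_{j-1})\}\ge r_0:=e^{-\delta}\sqrt{vd}-1.$$

*Lower bound on $\mathrm P(\mathcal G)$.* Let $P_0$ be the probability in the lemma. Given any $A$ in that event, $\|Z\|\le d$ with probability at least $1/2$. In that case $\nu_A$ and $\nu_{\bar A}$ are within a factor two of each other, and $\|Ax-O\bar Ax\|\le1$ on the ball. Each successive $x_j$ then meets its two conditions with probability at least $e^{-c_2d}/2-2e^{-c_1d}$. Thus

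$$\mathrm P(\mathcal G)\ge\tfrac12P_0\,(e^{-c_2d}/4)^J.$$

*Upper bound on $\mathrm P(\mathcal G)$.* Fix $\bar A$ and $x_1,\dots,x_J$ satisfying the norm and distance conditions. Condition on $O\bar Ax_i$ and $Zx_i$ for $i<j$. Then

$$Ax_j=\text{constant}+r\xi+\vartheta'g.$$

Here $r\ge r_0$, the vector $\xi$ is uniform on the unit sphere of a subspace of dimension $d'\ge d-J$, and $g$ is an independent standard Gaussian vector. The scale is

$$\vartheta'=\vartheta\operatorname{dist}\{x_j,\operatorname{span}(x_i:i<j)\}\in[d^{-C'-1},d^{-1}].$$

Restrict to $\|g\|\le d$, which fails with probability at most $e^{-2d}$. The component of $r\xi+\vartheta'g$ in the subspace is rotation invariant. Its norm is at least $r_0-1$ and has density at most $1/\vartheta'$. The orthogonal component has density at most $\vartheta'^{-J}$.

The sphere of radius $r_0-1$ in $\mathbb R^{d'}$ has area $e^{-\delta d+o(d)}(2\pi ev)^{d/2}$. So the conditional probability that $Ax_j\in\mathcal B$ is at most

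$$d^{(C'+1)(J+1)}e^{-3\delta d+o(d)}+e^{-2d}\le e^{-\delta d}.$$

Therefore $\mathrm P(\mathcal G)\le e^{-\delta dJ}$, and $P_0\le2(4e^{-\delta d/2})^J$. □

### S.3 Proof of Theorem 1

Let $K$ be a sufficiently large absolute constant, and set

$$\eta=\frac{\gamma}{21KS\bar ft},\qquad\alpha=\frac{KS\bar f}{\gamma\eta}.\tag{6}$$

Then $21t\alpha=\eta^{-2}$. Since $t\ge\log(e/\gamma)$, Lemma 2(ii) gives $\sigma_m^{-2}\le\alpha$ on $\mathcal E$.

Give $\mathcal S$ and the shared randomness to both groups. Each can simulate the central machine. The method becomes a sequence of $2t$ alternating messages $T_1,\dots,T_{2t}$. Each is a function of its sender's matrix $A_m$ and the earlier messages. Write $\Pi_\ell=(T_1,\dots,T_\ell)$. There are $e^{o(d^2/\log d)}$ possible transcripts.

**Conventions.** We work under $\mathrm Q$, and every conditional law includes $\mathcal S$ and the shared randomness. A statement holds *with overwhelming probability* (w.o.p.) if the probability that $\mathcal E$ occurs and the statement fails decays faster than every power of $d$.

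For random quantities, $U=o(a_d)$ means that $|U|\le\delta a_d$ w.o.p. for every fixed $\delta>0$. Similarly, $U\preceq U'$ means that $U\le e^{\delta d}U'$ w.o.p. for every fixed $\delta>0$.

Write $\pi(Z\mid\mathcal F)$ for a conditional density evaluated at the realized value. Densities of $z$ are taken on $\mathbb R^d$, or on $A_mH_m$ when $\mathcal F$ includes $A_m$. For an $\mathcal F$-measurable probability density $q$, we have four rules.

- **(R1)** $q(Z)\preceq\pi(Z\mid\mathcal F)$. This is Markov's inequality. In particular, it applies when $q$ is the conditional density given less information.
- **(R2)** If $J$ takes $d^{O(1)}$ values, then $\pi(z\mid\mathcal F,J)\preceq\pi(z\mid\mathcal F)$. The ratio is at most $1/\pi(J\mid\mathcal F)$, so (R1) with the uniform law applies.
- **(R3)** If $\pi(z\mid\mathcal F)\preceq q(z)$, then w.o.p. $z$ avoids any given $\mathcal F$-measurable set whose $q$-measure is w.o.p. at most $e^{-cd}$, for fixed $c>0$. This follows by integration.
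- **(R4)** If $\pi(z\mid\mathcal F)\preceq q(z)$ and $Y$ has density $\ell(Y\mid z)$ given $(z,\mathcal F)$, then $\pi(z\mid\mathcal F,Y)\preceq q'(z)$, where $q'\propto q\,\ell(Y\mid\cdot)$. Use Bayes' formula and apply (R1) to its denominator.

Given $\beta$, the matrix $A_m$ is standard Gaussian with the direction $\beta_m$ scaled by $\sigma_{3-m}/\|\beta\|$. On $\mathcal E$ this factor lies in $[1/2,1]$. So $A_m$ has density at most $2^d$ with respect to the standard Gaussian law. As $\theta_m\le2/3+o(1)$, w.o.p.

$$\text{all singular values of }A_m\text{ lie in }[\sqrt d/12,\,2\sqrt d].\tag{7}$$

We will describe the knowledge of group $m$ by a measure

$$\nu_m(dx)\propto\exp\{h_m^{\mathrm T}A_mx-\lambda_m\|A_mx\|^2/2\}\,\mu_m(dx).\tag{8}$$

We also write $\nu_m$ for its image under $A_m$ and for the density of that image. Let $v_m$ be $d^{-1}$ times the trace of the covariance of the image.

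**Lemma 4** *Suppose that $A_m,h_m,\lambda_m$ are $\mathcal F$-measurable, that $\alpha\le\lambda_m\le\eta^{-2}$ w.o.p., and that $\pi(z\mid\mathcal F)\preceq\nu_m(z)$. Then w.o.p.*

$$v_m\ge\frac{\theta_m}{\lambda_m+\alpha}.$$

***Proof*** Moments in this proof are under $\nu_m$, and $C$ is absolute. The density (8) is continuously differentiable and decays rapidly. Integration by parts against $x-\mathrm Ex$ gives

$$\dim H_m=\lambda_mdv_m+2\zeta_0\operatorname{tr}\operatorname{Cov}(x)+\sum_j\operatorname{Cov}(r_{jm},-2/r_{jm}).\tag{9}$$

By (LC1) and (7), $\operatorname{Cov}(x)$ has norm at most $144/(d\lambda_m)$. So the middle term in (9) is $o(d)$, and $\operatorname{Var}(r_{jm})\le C/\lambda_m$.

Fix $j$, and write $r=r_{jm}$ and $\bar r=\mathrm Er$. A constant $r$ contributes zero. Otherwise, by (LC2), its density is proportional to $r^2$ times the density of a positive log-concave variable $\xi$. Thus

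$$\mathrm Er^{-2}=\frac1{\mathrm E\xi^2},\qquad \bar r=\frac{\mathrm E\xi^3}{\mathrm E\xi^2}\le C(\mathrm E\xi^2)^{1/2},$$

and so $\mathrm Er^{-2}\le C/\bar r^2$. The Cauchy–Schwarz inequality and (LC2) give

$$\operatorname{Cov}(r,-2/r)=2\,\mathrm E\frac{(r-\bar r)^2}{\bar r\,r}\le C\,\frac{\operatorname{Var}(r)}{\bar r^2}\le C\min\left(1,\frac1{\lambda_m\bar r^2}\right).$$

Since $\lambda_m\eta^2\le1$, Jensen's inequality bounds this by $C(\lambda_m\eta^2)^{-1}\mathrm E(1+r/\eta)^{-2}$. The sum in (9) is therefore at most $C\,\mathrm E\Lambda_m/(\lambda_m\eta^2)$.

By Lemma 2(iv) and (7), $\Lambda_m$ is an $O(\sqrt d)$-Lipschitz function of $A_mx$ on the support. Now (LC1) and (R3) give $\mathrm E\Lambda_m=\Lambda_m(\beta_m)+o(d)$. By Lemma 2(i) and (6), for large $K$,

$$\lambda_mv_m\ge\theta_m-\frac{CS\bar f}{\gamma\eta\lambda_m}-o(1)\ge\theta_m\left(1-\frac\alpha{2\lambda_m}\right).$$

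Finally, $1-u/2\ge1/(1+u)$ for $u\in[0,1]$. □

**Lemma 5** *For each $0\le\ell\le2t$ there is an auxiliary variable $V$, consisting of $\ell+1$ vectors in $\mathbb R^d$ and $\ell+2$ scalars with $d^{O(1)}$ possible values. It determines vectors $h,h_1,h_2\in\operatorname{span}V$ and numbers $\lambda_1,\lambda_2\ge\alpha$ and $\lambda=\lambda_1+\lambda_2-\alpha$, with the following properties.*

*(a) The law of $(A_1,A_2,z,V)$ is invariant under a common orthogonal transformation of $\mathbb R^d$. The matrices $A_1,A_2$ are independent given $(z,V)$.*

*(b) With $\nu$ the $N(h/\lambda,\lambda^{-1}I_d)$ density and $\nu_m$ as in (8),*

$$\pi(z\mid V,\Pi_\ell)\preceq\nu(z),\qquad\pi(z\mid A_m,V,\Pi_\ell)\preceq\nu_m(z).$$

*(c) W.o.p., $\lambda_m/\theta_m\le10(\ell+1)\alpha$. In particular, $\lambda_m\le21t\alpha=\eta^{-2}$.*

The variable $V$ is used only in the analysis. In the construction, the precisions depend only on its scalars, as do the coefficients that express $h,h_1,h_2$ in its vectors.

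***Proof*** *The case $\ell=0$.* Let $Y_0=z+\alpha^{-1/2}g_0$, with $g_0$ an independent standard Gaussian vector. Let $\alpha_m$ be $\sigma_m^{-2}$ rounded up to a sufficiently fine grid of mesh $d^{-O(1)}$ and capped at $\alpha$. Set

$$V=(Y_0,\alpha_1,\alpha_2),\qquad h=h_1=h_2=\alpha Y_0,\qquad\lambda_m=\alpha+\alpha_{3-m}.$$

Properties (a) and (c) follow from Lemma 1 and the cap.

Without rounding, (4) shows that $\nu$ is the exact law of $z$ given $(Y_0,\sigma_1,\sigma_2)$. Likewise, $\nu_m$ is its exact law given $(A_m,Y_0,\sigma_{3-m})$. Rounding up reduces the normalizing constants. Since $\|z\|\le d^{O(1)}$ w.o.p., it lowers these densities at $z$ by at most a constant factor. Rules (R1) and (R2) give (b).

*The induction step.* Suppose that the next message is sent by group 1; the other case is symmetric. Write $\Pi=\Pi_\ell$ and $\Pi'=\Pi_{\ell+1}$.

**Step 1: turn the mean of $\nu_1$ into a Gaussian observation.** Let $\bar z$ be the mean of $z$ under $\nu_1$. Put

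$$x=z-h/\lambda,\qquad D=\bar z-h/\lambda.$$

By (b), (LC1) and (R3):

- $\|x\|^2=d/\lambda+o(d)$, and the projection of $x$ on $\operatorname{span}V$ has norm $o(\sqrt d)$;
- $\|z-\bar z\|^2=dv_1+o(d)$, and the projection of $z-\bar z$ on $\operatorname{span}(V,\bar z)$ has norm $o(\sqrt d)$.

Since $x=D+(z-\bar z)$, both $\|D\|^2$ and $D^{\mathrm T}x$ equal $d(1/\lambda-v_1)+o(d)$.

Let $q$ be $1-\lambda v_1$, truncated to $[0,1]$ and rounded to a multiple of $1/d$. The preceding identity shows that $q=1-\lambda v_1+o(1)$. Put $\omega^2=q(1-q)/\lambda$. Then $D-qx$ has squared norm $\omega^2d+o(d)$, and its projection on $E=\operatorname{span}(V,z)$ has norm $o(\sqrt d)$.

Let $\xi$ be the unit vector along the projection of $D$ on $E^\perp$, chosen uniformly in $E^\perp$ if that projection vanishes. By (a), given $(z,V,q,A_2)$, the vector $\xi$ is uniform on the unit sphere of $E^\perp$.

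Multiply $\xi$ by an independent $\chi$ variable with $\dim E^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $E$. The result $g$ is exactly standard Gaussian and is independent of $(z,V,q,A_2)$. Moreover,

$$\|D-qx-\omega g\|=o(\sqrt d).$$

By a diagonal argument, there is a deterministic sequence $\vartheta\to0$, with $\vartheta\ge1/d$, for which this norm is $o(\vartheta\sqrt d)$. With another independent standard Gaussian vector $g'$, define

$$Y=qx+\omega g+\vartheta g',\qquad V'=(V,q,Y).$$

The construction is equivariant and uses only $(A_1,z,V)$ and fresh randomness. So (a) is preserved.

Given $(z,V,q,A_2)$, the vector $Y$ is Gaussian with mean $qx$ and covariance $(\omega^2+\vartheta^2)I_d$. Update $\nu$ and $\nu_2$ by this likelihood, and leave $\nu_1$ unchanged. Both $\lambda$ and $\lambda_2$ increase by $q^2/(\omega^2+\vartheta^2)$. Rules (R1), (R2) and (R4) give

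$$\pi(z\mid V')\preceq\nu'(z),\qquad\pi(z\mid A_2,V')\preceq\nu_2'(z).\tag{10}$$

By Lemma 4, $1-q$ is bounded away from zero w.o.p. Hence

$$\lambda'=\frac\lambda{1-q}+o(1)=\frac1{v_1}+o(1).\tag{11}$$

Using $\lambda_2'=\lambda'-\lambda_1+\alpha$, Lemma 4 and $\theta_1+\theta_2=1$, we obtain w.o.p.

$$\frac{\lambda_2'}{\theta_2}\le\frac{\lambda_1}{\theta_1}+\frac{2\alpha}{\theta_1\theta_2}+o(1)\le\frac{\lambda_1}{\theta_1}+10\alpha.$$

This proves (c).

**Step 2: group 1 learns almost nothing.** Let $\mathcal F=(A_1,V,\Pi)$. It determines $q$, $D$ and the new message. By (R1) and the choice of $\vartheta$,

$$\pi(Y\mid z,\mathcal F)\preceq\pi(Y\mid z,\mathcal F,g)=\phi_\vartheta(\vartheta g')\preceq\phi_\vartheta(Y-D)\preceq\pi(Y\mid\mathcal F).$$

Bayes' formula gives

$$\pi(z\mid A_1,V',\Pi')\preceq\nu_1(z).\tag{12}$$

**Step 3: the transcript adds almost nothing to $V'$.** Fix $\delta\in(0,1)$. Let $\mathcal B$ be the set on which the conditional density of $z$ given $(V',\Pi')$ exceeds $e^{4\delta d}(2\pi e/\lambda')^{-d/2}$. Its volume meets the condition of Lemma 3 with $v=1/\lambda'$.

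W.o.p., the vectors $\bar z$ and $h_1$, and those in $V'$, have norm $d^{O(1)}$. By (LC1) and (7), restricting $\mu_1$ to a ball of polynomial radius removes at most $e^{-d}$ of the mass of $\nu_1$.

For any subspace $E'$, the mean of $\operatorname{dist}(z,E')^2$ under $\nu_1$ is at least $dv_1-\dim E'/\alpha$. By (LC1) and (11), $A_1$ is therefore spread w.o.p., for some fixed $c_1>0$.

Apply Lemma 3 to each fixed value of $(V',\Pi')$. Given $(\mathcal S,\beta)$ in $\mathcal E$, consider the law of $(A_1,V')$. It has density at most $e^{O(d\log d)}$ with respect to the product of the standard Gaussian law, Lebesgue measure and counting measure. Indeed, $A_1$ has density at most $2^d$, and each vector of $V'$ contains fresh Gaussian noise with standard deviation at least $1/d$.

Integrate over polynomially bounded $V'$, and sum over transcripts. Apart from events already excluded w.o.p., the probability that $\nu_1(\mathcal B)>2e^{-c_2d}$ is at most

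$$\exp\{O(d\log d)+o(d^2/\log d)-c_3d^2/\log d\}.$$

By (12) and (R3), $z\notin\mathcal B$ w.o.p. Also, (10) and (R3) show that $(2\pi e/\lambda')^{-d/2}\preceq\nu'(z)$. Since $\delta$ was arbitrary,

$$\pi(z\mid V',\Pi')\preceq\nu'(z).\tag{13}$$

**Step 4: the same holds for group 2.** For $1\le j\le\ell+1$, (R1) and (13) give

$$\pi(z\mid V',\Pi_j)\preceq\pi(z\mid V',\Pi')\preceq\nu'(z)\preceq\pi(z\mid V',\Pi_{j-1}).$$

Each transcript corresponds to a product set of pairs $(A_1,A_2)$. So the two matrices remain independent given $(z,V',\Pi_{j-1})$. If group 1 sends $T_j$, Bayes' formula yields

$$\pi(T_j\mid z,A_2,V',\Pi_{j-1})=\pi(T_j\mid z,V',\Pi_{j-1})\preceq\pi(T_j\mid V',\Pi_{j-1}).$$

Multiply over these $j$. Together with the deterministic rules of group 2, the factors on the right define a probability law for $\Pi'$ that depends only on $(A_2,V')$. By (R1),

$$\pi(\Pi'\mid z,A_2,V')\preceq\pi(\Pi'\mid A_2,V').$$

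Bayes' formula and (10) give $\pi(z\mid A_2,V',\Pi')\preceq\nu_2'(z)$. With (12) and (13), this proves (b). □

***Proof of Theorem 1*** Apply Lemma 5 with $\ell=2t$. The output $\tilde\beta_1$ is a function of $(A_1,\Pi_{2t})$. Let $\bar z$ be the mean of $z$ under $\nu_1$.

By (LC1) and (R3), $\|z-\bar z\|=\sqrt{dv_1}+o(\sqrt d)$. The component of $z-\bar z$ along $A_1\tilde\beta_1-\bar z$ is $o(\sqrt d)$. Hence

$$\|A_1(\beta_1-\tilde\beta_1)\|\ge\sqrt{dv_1}-o(\sqrt d).$$

Lemma 4 gives $v_1\ge\theta_1\eta^2/2\ge\eta^2/7$. By (7), $\|\beta_1-\tilde\beta_1\|\ge\eta/6$ w.o.p.

By Lemma 1(ii), $\mathrm P(\mathcal E,\ \|\beta_1-\tilde\beta_1\|<\eta/6)\to0$. Lemma 2 and (6) complete the proof, with $c=1/(126K)$. □

### S.4 Proof of Theorem 2

By equivariance we may take $\Sigma=I_p$, $\sigma_\epsilon=1$ and $b^*=0$.

**State evolution.** We use the following theorem (Bayati and Montanari 2011; Donoho and Montanari 2016; Berthier et al. 2020). For Lipschitz functions $\Psi_t$, consider the recursion

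$$u^{(t)}=y-X\beta^{(t)}+\Psi_{t-1}(u^{(t-1)}),\qquad\beta^{(t+1)}=\beta^{(t)}+p^{-1}X^{\mathrm T}\Psi_t(u^{(t)}),$$

with $\beta^{(0)}=0$ and $\Psi_{-1}=0$. Let $(Z_t)$ be a centered Gaussian sequence, independent of $\epsilon\sim N(0,1)$, with

$$\mathrm EZ_0^2=\lim\|\beta^*\|^2,\qquad\mathrm EZ_0Z_{t+1}=0,\qquad\mathrm EZ_{t+1}Z_{t'+1}=\gamma^{-1}\mathrm E\,\Psi_t(\epsilon+Z_t)\Psi_{t'}(\epsilon+Z_{t'}).$$

Suppose that $\mathrm E\Psi_t'(\epsilon+Z_t)=\gamma$ for every $t$. Then, in probability, the joint empirical law of finitely many $u^{(t)}$ converges in Wasserstein-2 distance to the law of the corresponding $\epsilon+Z_t$. Also,

$$(\beta^{(t)}-\beta^*)^{\mathrm T}(\beta^{(t')}-\beta^*)\to\mathrm EZ_tZ_{t'}.$$

Apply this with $v_t=1+\mathrm EZ_t^2$ and $\Psi_t(u)=\sqrt{v_t}\,\psi(u/\sqrt{v_t})$. The map $(u,\omega)\mapsto\omega\psi(u/\omega)$ is Lipschitz. By induction on $t$, the sample moments and the rounding in Algorithm 1 therefore do not change the limits. We get $v_{t+1}=1+\kappa v_t$, so

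$$v_t=v+O(\kappa^t),\qquad v=\frac1{1-\kappa}.$$

**The rate.** Let $(G,G_r)$ be standard normal with correlation $r$, and put $H(r)=\gamma^{-1}\mathrm E\psi(G)\psi(G_r)$. Gaussian integration by parts gives

$$H'(r)=\gamma^{-1}\mathrm P(G\in I,G_r\in I)=1-\gamma^{-1}\mathrm P(G\in I,G_r\notin I).$$

Thus $0<H'<1$ on $(-1,1)$. As $r\uparrow1$, each endpoint $u$ of $I$ contributes $\{\phi(u)+o(1)\}\sqrt{(1-r)/\pi}$ to the last probability.

Define $T(x)=2v\{H(1)-H(1-x/(2v))\}$ on $[0,4v]$, and extend it as a constant beyond $4v$. It is nondecreasing and 1-Lipschitz, and $T(x)<x$ for $x>0$. As $x\downarrow0$,

$$T(x)=x-\{c_*+o(1)\}x^{3/2},\qquad c_*=\frac{2L}{3\gamma\sqrt{2\pi v}}.$$

Let $D_{t,t'}=\mathrm E(Z_t-Z_{t'})^2$, and let $r$ be the correlation of $\epsilon+Z_t$ and $\epsilon+Z_{t'}$. Uniformly in $t'\ge t$,

$$D_{t,t'}=2v(1-r)+O(\kappa^t),\qquad D_{t+1,t'+1}=2v\{H(1)-H(r)\}+O(\kappa^t).$$

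Hence $\Delta_t^2=\sup_{t'\ge t}D_{t,t'}$ satisfies

$$\Delta_{t+1}^2\le T(\Delta_t^2)+O(\kappa^t).\tag{14}$$

Taking upper limits shows that $\Delta_t\to0$.

Fix $0<c'<c_*$. The sequence $x_t=4/\{c'(t-t_0)\}^2$ satisfies $x_{t+1}\ge x_t-c'x_t^{3/2}$. Choose $t_1-t_0$ large, and then $t_1$ large. Then $\Delta_{t_1}^2\le x_{t_1}$, and $x_t$ satisfies the reverse of (14) for all $t\ge t_1$. Monotonicity of $T$ gives $\Delta_t^2\le x_t$ for these $t$. Thus

$$\limsup_{t\to\infty}t\Delta_t\le2/c_*.\tag{15}$$

**The limit is the estimator.** Define

$$J(\sigma)=\frac\gamma w\left(\sqrt{1+\sigma^2}-\sqrt\kappa\,\sigma\right).$$

This function is strictly convex. Its minimizer satisfies $\sigma_*^2=\kappa/(1-\kappa)$, and its minimum is $J_*=\gamma\sqrt{1-\kappa}/w$. We claim that, uniformly over bounded $(b,\beta)$,

$$F(b,\beta)\ge J(\|\beta-\beta^*\|)-o_{\mathrm P}(1).\tag{16}$$

Fix $b$ and $\sigma$, and use $\rho_\tau(u)=\max_{a\in[\tau-1,\tau]}au$. By Gordon's min-max inequality (Thrampoulidis et al. 2015), the probability that $\min_{\|\beta-\beta^*\|=\sigma}nF(b,\beta)$ is below a given number is at most twice the probability that

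$$\min_{\|q\|=\sigma}\ \max_{a_{is}\in[\tau_s-1,\tau_s]}\Big\{\sum_{i,s}a_{is}(\epsilon_i-b_s+\sigma g_i)+\|\bar a\|\,q^{\mathrm T}g'\Big\}$$

is at most that number. Here $\bar a_i=\sum_sa_{is}$, and $g,g'$ are independent standard Gaussian vectors.

Choose $a_{is}=a_s\{(\epsilon_i+\sigma g_i)/\sqrt{1+\sigma^2}\}$. We have $\mathrm Ea_s(G)=0$, $\mathrm EG\psi(G)=\gamma$ and $\mathrm E\psi(G)^2=\gamma\kappa$. The displayed quantity is therefore at least $nJ(\sigma)-o_{\mathrm P}(n)$. Since $F$ has an $O_{\mathrm P}(1)$ Lipschitz constant, a finite net in $(b,\sigma)$ proves (16).

The nondecreasing function $u-\Psi_t(u)$ takes a constant value $b_s^{(t)}$ on $\sqrt{v_t}I_s$. Moreover, $a_s(u/\sqrt{v_t})$ is a subgradient of $\rho_{\tau_s}$ at $u-\Psi_t(u)-b_s^{(t)}$. The average composite loss of the vector $u^{(t)}-\Psi_t(u^{(t)})$, with intercepts $b^{(t)}$, thus converges to

$$\frac{\sqrt{v_t}}w\,\mathrm E\big[\psi(G)\{G-\psi(G)\}\big]=\frac{\gamma(1-\kappa)\sqrt{v_t}}w.$$

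This tends to $J_*$ as $t\to\infty$. The mean squared difference between that vector and $y-X\beta^{(t)}$ converges to $\gamma D_{t,t+1}$, which tends to zero. Hence

$$F(b^{(t)},\beta^{(t)})\le J_*+\varepsilon_t+o_{\mathrm P}(1),\qquad\text{with }\varepsilon_t\to0.$$

Fix $\delta>0$, and suppose that $\|\hat\beta-\beta^{(t)}\|>\delta$. On the segment from $(b^{(t)},\beta^{(t)})$ to the solution, take the point whose slope is at distance $\delta$ from $\beta^{(t)}$. Take also the point halfway to it.

By convexity, the loss at both points is at most $F(b^{(t)},\beta^{(t)})$. In particular, their intercepts are bounded. By (16), the two slopes and $\beta^{(t)}$ all lie at distance $\sigma_*+\varepsilon$ from $\beta^*$, with errors $\varepsilon$ that become arbitrarily small as $t$ grows. The parallelogram identity then makes $\delta^2/4$ arbitrarily small, a contradiction.

So, for every $\delta>0$ and all large $t'$, we have $\mathrm P(\|\hat\beta-\beta^{(t')}\|>\delta)\to0$. Since $\|\beta^{(t)}-\beta^{(t')}\|\to\sqrt{D_{t,t'}}\le\Delta_t$ for $t'\ge t$, the theorem follows from (15), with $\delta_t=\Delta_t+t^{-2}$. □
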